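\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{example}{Example}
\newtheorem*{remark}{Remark}
\newcommand{\x}{\mathbf{x}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vm}{v_{\max}}

\title{Exponential Lower Bounds for Ascending-Price Algorithms\\ for Fair and Efficient Allocation of Indivisible Goods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study market algorithms that seek a fractionally Pareto-optimal (fPO) allocation that is envy-free up to one good (EF1) or equitable up to one good (EQ1), for $n$ agents with additive valuations. Garg and Murhekar proposed two such algorithms. They stated that both run in pseudo-polynomial time, and in polynomial time when every agent has a constant number $k$ of distinct values. We show that neither algorithm meets either bound.

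Our lower bounds hold for every \emph{ascending} algorithm. Such an algorithm starts from a welfare-maximizing allocation, maintains a market equilibrium with nondecreasing prices, never reduces the least spending (or utility), and never raises the prices of an agent who holds too much. For every $k\ge3$, we give instances with $k$ values per agent and $O(kn)$ goods on which it needs $k^{\Omega(n)}$ price rises. For positive instances with this many goods, the exponent is optimal up to a constant factor. With three values per agent, all integers of magnitude $O(n^2)$, it can still need $2^{\Omega(\sqrt{n\log n})}$ price rises. We also show that the earlier algorithms of Barman, Krishnamurthy and Vaish and of Freeman, Sikdar, Vaish and Xia, which round the values first, take exponential time when values are written in binary. These bounds are unconditional. They concern this class of algorithms, and are not hardness results for the allocation problems.
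\end{abstract}

\section{Introduction}
Fair division, whose mathematical study goes back to Steinhaus \cite{St}, asks how to share resources among agents with different preferences. When goods are indivisible, exact fairness may be impossible, and it is usual to allow an error of one good. This gives \emph{envy-freeness up to one good} (EF1) \cite{Li,Bu} and \emph{equitability up to one good} (EQ1) \cite{FSVX}. For additive valuations, EF1 is compatible with Pareto optimality (PO) \cite{Ca}, and even with \emph{fractional} Pareto optimality (fPO) \cite{BKV}.

The standard route to such allocations is a market process introduced by Barman, Krishnamurthy and Vaish \cite{BKV}. Each good starts with an agent who values it most. Goods then move towards the agent who spends least, and prices rise when no such move is available. Barman et al.\ round the values before running the process, and obtain EF1+PO in pseudo-polynomial time. Freeman et al.\ \cite{FSVX} obtain EQ1+PO for positive values in the same way.

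Garg and Murhekar \cite{GM} run the process on the exact values, so that the outcome is fPO. They state a running time polynomial in the number of agents $n$, the number of goods $m$, and the number $U$ of utilities an agent can attain. This would be polynomial whenever the largest value $\vm$ is. It would also be polynomial on \emph{$k$-ary} instances with constant $k$, where each agent has at most $k$ distinct values. Mahara \cite{Ma} reported an error in the proof and could not verify the result. This leaves the question of whether a better analysis, or a better choice of steps, gives these bounds.

In this paper, we show that neither does. We consider all runs that start from the welfare-maximizing outcome, stay in equilibrium with nondecreasing prices, and obey two rules. First, the least spending never falls. Second, the goods of a \emph{violator}, an agent who outspends the least spender even after losing any one good, do not become more expensive. For EQ1, utility replaces spending. We call these runs \emph{ascending}. One step may move any number of goods or raise many prices by different factors, and we put no limit on the computation used to choose it.

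For every $k\ge3$, we construct positive $k$-ary instances with $m\le12kn$ on which every ascending run makes at least $(2k-4)^{(n-11)/8}$ price rises before it reaches EF1 or EQ1. The least spender stays the same throughout these steps. The bound is exponential already for $k=3$. For fixed $n$ and growing $k$, it has the form $m^{\Omega(n)}$.

We next examine the role of rounding. Our 3-ary instances survive the rounding of \cite{BKV,FSVX}, so those algorithms can need $\vm^{1/2-o(1)}$ steps, which is exponential in $n$. Without rounding, small values do not help: there are 3-ary instances with $\vm=O(n^2)$ that need $2^{\Omega(\sqrt{n\log n})}$ price rises. On these same instances the algorithms of \cite{BKV,FSVX} take polynomial time. Thus the change by which \cite{GM} passes from PO to fPO forfeits the pseudo-polynomial bound.

Finally, we show that every positive instance has an ascending run that reaches a fair allocation after $O\big(n^3\binom{m+n-1}{n-1}\big)$ price rises. This is $k^{O(n)}$ when $m\le12kn$. Table~\ref{tab} collects the bounds.

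\begin{table}[t]
\centering
\begin{tabular}{|l||l|}\hline
Instance type (positive values) & Price rises needed to reach EF1 or EQ1\\\hline\hline
$k$-ary, $k\ge3$, $m\le12kn$ & at least $(2k-4)^{(n-11)/8}$ (Theorem~\ref{thm:main})\\\hline
3-ary, $m=O(n)$, rounded as in \cite{BKV,FSVX} & at least $2^{(n-11)/8}=\vm^{1/2-o(1)}$ (Theorem~\ref{thm:round})\\\hline
3-ary, $m=O(n)$, $\vm=O(n^2)$ & $2^{\Omega(\sqrt{n\log n})}$ (Theorem~\ref{thm:small})\\\hline
general additive & $O\big(n^3\binom{m+n-1}{n-1}\big)$ (Theorem~\ref{thm:upper})\\\hline
\end{tabular}
\caption{Worst-case bounds for the best ascending run.}\label{tab}
\end{table}

\subsection{Related Work}
\paragraph{Market algorithms.} The closest work is that of Mahara \cite{Ma}. Besides questioning the analysis of \cite{GM}, it computes an EF1+fPO allocation in polynomial time for fixed $n$. That algorithm inserts agents one at a time and is outside our class. Our upper bound adapts its transfer rule and its counting of bundle cardinalities. Liu and Zhang \cite{LZ} show that a different algorithm of Garg and Murhekar, for bivalued instances, can fail to halt because of its stopping rule, and they give a polynomial-time replacement. We know of no earlier super-polynomial lower bound for the algorithms of \cite{BKV,FSVX,GM}.

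\paragraph{Complexity of EF1+fPO.} A strongly polynomial algorithm for EF1+fPO allocations of goods was obtained in 2026. We know it through the account of Shah \cite{Sh}, who cites it as [DIM$^+$26] and shows that the problem for chores is PPAD-complete. Given that algorithm, our results separate ascending algorithms exponentially from general ones. Our proofs do not use it.

\paragraph{Techniques.} We obtain many oscillations by composing folding maps, an idea familiar from depth separations for neural networks \cite{Mo,Te}. The aim is that of Klee and Minty \cite{KM} for the simplex method. The main work here is to force every ascending run to evaluate these maps exactly. Distinct primes were used to exclude multiplicative relations among values in \cite{DGM,GM}. We use them to find products that are distinct but very close.

\section{Preliminaries}
\paragraph{Problem setting.} Agent $i$ has a value $v_{ij}>0$ for good $j$, and $v_i(X)=\sum_{j\in X}v_{ij}$. An allocation $\x=(\x_1,\dots,\x_n)$ partitions the goods. For integer values, $\vm=\max_{i,j}v_{ij}$. Multiplying all values by one constant affects none of the notions below, so we describe instances with rational values and clear denominators at the end.

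\paragraph{Fairness and efficiency.} An allocation is \emph{$\eps$-EF1} if for all agents $i,i'$ with $\x_{i'}\ne\emptyset$, some $j\in\x_{i'}$ satisfies $(1+\eps)v_i(\x_i)\ge v_i(\x_{i'}\setminus j)$. It is \emph{$\eps$-EQ1} if the same holds with $v_{i'}(\x_{i'}\setminus j)$ on the right. EF1 and EQ1 are the case $\eps=0$. An allocation is fPO if no fractional allocation helps some agent while hurting none.

\paragraph{Fisher markets.} Given positive prices $\p$, define the \emph{height} of agent $i$ as
\[ y_i=\ln\min_j\,(p_j/v_{ij}). \]
Her \emph{bid} on good $j$ is $e^{y_i}v_{ij}\le p_j$. The goods where equality holds are her maximum bang-per-buck (MBB) goods. The outcome $(\x,\p)$ is \emph{on MBB} if all agents hold only MBB goods. Each good then goes to a highest bid, so $\x$ maximizes $\sum_ie^{y_i}v_i(\x_i)$ and is fPO.

\paragraph{Ascending runs.} Fix one of two meanings for the \emph{level} $\lambda_i(X)$ of a bundle: its price $\p(X)$, or its utility $v_i(X)$. All our results hold for both. Let $\mu=\min_i\lambda_i(\x_i)$. An agent $i$ with $\x_i\neq\emptyset$ is an \emph{$\eps$-violator} if $\lambda_i(\x_i\setminus j)>(1+\eps)\mu$ for every $j\in\x_i$. An outcome on MBB with no $0$-violator is EF1 if levels are prices \cite[Lemma~1]{GM}, and EQ1 if they are utilities.

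\begin{definition}
An \emph{$\eps$-ascending run} starts from a welfare-maximizing allocation with prices $p_j=\max_iv_{ij}$. It stays on MBB and takes steps of two kinds.
\begin{enumerate}
\item A \emph{reallocation} keeps $\p$ and changes $\x$ in any way that does not decrease $\mu$.
\item A \emph{price rise} keeps $\x$ and weakly increases prices, leaving unchanged the prices of all goods held by agents who are $\eps$-violators at the start of the step.
\end{enumerate}
We omit $\eps$ when it is $0$. Increasing $\eps$ only enlarges the class of runs.
\end{definition}

Algorithms~1 and~2 of \cite{GM} produce ascending runs. They take a good only from a violator, who stays above $\mu$, and they raise the prices of the goods held in a component only when it contains no violator. The algorithms of \cite{BKV,FSVX} round every value up to a power of $1+\eps$, for some $\eps\le1/\vm$, and produce $\eps$-ascending runs on the rounded instance. Indeed, a giver stays above $(1+\eps)\mu$, and an agent whose prices rise is at level at most $(1+\eps)\mu$ after deleting some good.

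\section{Forcing exponentially many price rises}\label{sec:main}
We build a circuit out of agents. Its input is the height of one agent, the \emph{driver}, who must rise before the allocation can become fair. The rule for reallocations keeps each gate from lagging behind its inputs. The rule for price rises keeps it from running ahead of them.

Fix positive integers $K,L,h$, and put
\[ t=12K,\qquad \theta=\frac1{100t}. \]

\paragraph{Goods and links.} Every good has a \emph{size} and one or two designated \emph{bidders}. A good with one bidder is \emph{private}. A good with two is \emph{shared}, and has an \emph{upstream} and a \emph{downstream} bidder.

A \emph{chain} from agent $u$ to agent $w$ consists of $\nu\ge0$ new agents $b_1,\dots,b_\nu$, called \emph{brokers}, and new goods $j_0,\dots,j_\nu$. With $b_0=u$ and $b_{\nu+1}=w$, good $j_i$ has upstream bidder $b_i$ and downstream bidder $b_{i+1}$. The last good $j_\nu$ is a \emph{token of $w$}. If $\nu=0$, the token has size $3$. Otherwise it has size $t+1$, the other goods of the chain have size $1$, and every broker also has $t$ private goods of size $1$. A \emph{link} $u\to w$ consists of two such chains, which are copies of each other and carry the same values.

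\paragraph{Agents.} The \emph{root} $r$ has one private good of size $t+\frac12$. The \emph{sink} $s$ has $t+2$ private goods of size $1$. One shared good of size $t+1$, the \emph{anchor}, has upstream bidder $r$, and its downstream bidder is the driver $a$. All other agents are brokers or the \emph{gates} listed below, where $1\le\ell\le L$. Gates with subscript $\ell$, together with their incoming links, form \emph{layer $\ell$}.

\begin{center}
\begin{tabular}{|c||c|l|c|c|}\hline
Gate & Rank & Incoming links & Brokers per chain & Private goods (size 1)\\\hline\hline
$f_0$ & $1$ & one from $a$ & $1$ & $0$\\
$g_0$ & $1$ & one each from $a$, $s$ & $1$ & $0$\\\hline
$F_\ell$ & $K+1$ & $K$ each from $f_{\ell-1}$, $g_{\ell-1}$ & $0$ & $6K-2$\\
$G_\ell$ & $K$ & $K$ each from $f_{\ell-1}$, $g_{\ell-1}$ & $0$ & $6K+4$\\
$f_\ell$ & $1$ & one from $F_\ell$ & $h$ & $0$\\
$g_\ell$ & $1$ & one from $G_\ell$ & $h$ & $0$\\\hline
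\end{tabular}
\end{center}

There are $n=11+4(h+1)L$ agents. Each is a bidder for at most $t+4$ goods, so $m\le(t+4)n$.

Call an agent \emph{poor} if her bundle has total size at most $t$. Call her \emph{rich} if it is nonempty and has size at least $t+1$ after any one good is deleted.

\begin{lemma}\label{lem:size}
Suppose every good is held by one of its bidders. A broker is poor if she holds neither of her shared goods, and rich if she holds both. A gate of rank $q$ is poor if she holds at most $2q-2$ of her tokens, and rich if she holds at least $2q$. The driver is poor without the anchor, and the sink is rich.
\end{lemma}
\begin{proof}
A gate $F_\ell$ or $G_\ell$ of rank $q$ has $t+4-6q$ private goods, tokens of size $3$, and two further goods of size $1$ on her outgoing link. With at most $2q-2$ tokens her total is at most $t$. With $2q$ tokens it is at least $t+4$. A gate $f_\ell$ or $g_\ell$ has tokens of size $t+1$, and her other goods have total size at most $4K\cdot3=t$. Apart from the anchor, the driver bids on four goods of size $1$. The claims about brokers and the sink are immediate.
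\end{proof}

\paragraph{Values.} The \emph{multiplier} of a shared good is its downstream bidder's value divided by its upstream bidder's value. The \emph{delay} $d(u\to w)$ of a link is the sum of the logarithms of the multipliers along one of its chains. We call the values \emph{admissible} if there are $c_0,\dots,c_L>0$ for which the following hold.
\begin{enumerate}
\item[(A1)] Each bidder values a good within a factor $e^{\theta}$ of its size. Every other agent's value for it lies in $[e^{-5\theta},e^{-4\theta}]$. The absolute logarithms of the multipliers of all shared goods sum to at most $\theta$.
\item[(A2)] The multipliers on $s\to g_0$ are less than $1$. All others exceed $1$.
\item[(A3)] For $1\le\ell\le L$, we have $2Kc_\ell\le c_{\ell-1}$ and $d(F_\ell\to f_\ell)=d(G_\ell\to g_\ell)+c_\ell$. Moreover, for some $e_\ell$, the $K$ links from each of $f_{\ell-1},g_{\ell-1}$ to each of $F_\ell,G_\ell$ have delays $e_\ell+2ic_\ell$, $0\le i<K$.
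\item[(A4)] The delays in layers $1,\dots,L$ sum to at most $c_0$. Also, $d(a\to f_0)\ge d(a\to g_0)+c_0$ and $d(s\to g_0)\le-2c_0$.
\end{enumerate}

We give explicit values after the analysis. The next example shows the behavior we will force.

\begin{example}
Let $K=1$. Up to a common delay, $F_\ell$ will follow the larger of the heights of $f_{\ell-1}$ and $g_{\ell-1}$, and $G_\ell$ the smaller. The gaps $\delta_\ell=y_{f_\ell}-y_{g_\ell}$ then satisfy $\delta_\ell=|\delta_{\ell-1}|-c_\ell$. Suppose $(c_0,c_1,c_2)=(4,2,1)$ in some small unit. As $\delta_0$ moves from $-4$ to $4$, the gap $\delta_1$ visits $2,-2,2$, and $\delta_2$ visits $1,-1,1,-1,1$. No height ever decreases, yet each layer doubles the number of swings.
\end{example}

Fix admissible values and an $\eps$-ascending run with $\eps\le10\theta$. Initially every good goes to a bidder. By (A2), shared goods go downstream, except on $s\to g_0$, where they go upstream. Thus each broker holds one shared good, each gate of rank $q$ holds at least $2q$ of her tokens, and the driver holds the anchor. So all heights start at $0$, and
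\begin{equation}\label{eq:mu}
\mu\ge e^{-\theta}(t+\tfrac12).
\end{equation}
Neither the heights nor $\mu$ can decrease. Hence \eqref{eq:mu} persists and no bundle is ever empty.

We traverse each price rise continuously, letting the logarithms of the prices move linearly in time. The MBB conditions are linear in these logarithms, so they hold throughout, and every height moves linearly. Reallocations take no time and change no height. The \emph{early phase} lasts until the first moment at which some height equals $2\theta$. It is the whole run if there is no such moment.

\begin{lemma}\label{lem:early}
Throughout the early phase:
\begin{enumerate}
\item[(i)] every good is held by one of its bidders;
\item[(ii)] no agent is poor, and $r$ is the only agent at level $\mu$;
\item[(iii)] every rich agent is an $\eps$-violator;
\item[(iv)] the allocation is neither $\eps$-EF1 nor $\eps$-EQ1.
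\end{enumerate}
\end{lemma}
\begin{proof}
A designated bidder bids at least $e^{-\theta}$, and any other agent bids at most $e^{2\theta-4\theta}$. This gives (i). The level of any subset of an agent's bundle therefore lies between $e^{-\theta}$ and $e^{3\theta}$ times its size. We use the inequalities
\[ \frac{t+1/2}{t}>\frac{t+1}{t+1/2}>e^{20\theta},\qquad 1+\eps\le e^{10\theta}. \]
A poor agent would have level at most $e^{3\theta}t$, contradicting \eqref{eq:mu}. So the driver holds the anchor, and the root holds only her private good, at level at most $e^{3\theta}(t+\frac12)$. Every other bundle has integer size, hence size at least $t+1$. Since $e^{-\theta}(t+1)>(1+\eps)e^{3\theta}(t+\frac12)$, we obtain (ii) and (iii).

After any one deletion, the sink still has $t+1$ private goods. Both she and the root value these at no less than $e^{-5\theta}(t+1)>(1+\eps)e^\theta(t+\frac12)\ge(1+\eps)v_r(\x_r)$. This gives (iv).
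\end{proof}

In particular, a rich agent's height does not move during a price rise, and $y_s=0$ throughout the early phase. Define the \emph{offer} of a link $u\to w$ to be $y_u-d(u\to w)$. For a gate $w$ of rank $q$, let $\omega_w$ be the $q$-th smallest offer among her incoming links. The following lemma is the core of the argument.

\begin{lemma}\label{lem:gate}
Throughout the early phase, every gate $w$ has $y_w=\max(0,\omega_w)$. Every broker on a link $u\to w$ has height at most $\max(y_u,y_w)+\theta$.
\end{lemma}
\begin{proof}
Consider a chain $b_0,\dots,b_{\nu+1}$ from $u$ to $w$. Let $\phi_i$ be $y_{b_i}$ minus the sum of the logarithms of the multipliers of $j_i,\dots,j_\nu$. Then $\phi_0$ is the offer and $\phi_{\nu+1}=y_w$. Comparing bids, $\phi_i\ge\phi_{i+1}$ if $b_i$ holds $j_i$, and $\phi_i\le\phi_{i+1}$ if $b_{i+1}$ holds it.

\emph{Lower bound.} Suppose $w$ holds the token $j_\nu$. No broker is poor, so $b_\nu$ holds $j_{\nu-1}$, then $b_{\nu-1}$ holds $j_{\nu-2}$, and so on. Hence $y_w\ge\phi_0$. A gate of rank $q$ holds at least $2q-1$ of her tokens, and these lie on at least $q$ links. Therefore $y_w\ge\omega_w$. Also $y_w\ge0$.

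\emph{Upper bound.} We show that every chain and every gate satisfy
\begin{equation}\label{eq:inv}
\phi_i\le\max(\phi_0,\phi_{i+1})\quad(1\le i\le\nu),\qquad\qquad y_w\le\max(0,\omega_w).
\end{equation}
Initially all heights are $0$, and by (A2) the sequence $(\phi_i)$ is monotone on each chain. So \eqref{eq:inv} holds. Reallocations do not affect it. Suppose it holds at the start of a price rise, and use primes for a later moment of that step in the early phase. Say that an agent \emph{moves} if her height is larger at the later moment. An agent who moves is not rich. We claim that, for $1\le i\le\nu+1$,
\begin{equation}\label{eq:claim}
\text{if $b_i$ moves and $\phi_i'>\phi_0'$, then $b_i$ holds $j_{i-1}$.}
\end{equation}
Take a least $i$ for which this fails. Then $b_{i-1}$ holds $j_{i-1}$, so $\phi'_{i-1}\ge\phi'_i>\phi'_0$. In particular $i\ge2$, and $b_{i-1}$ is a broker. By \eqref{eq:inv},
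\[ \phi_{i-1}\le\max(\phi_0,\phi_i)<\phi_i'\le\phi'_{i-1}, \]
so $b_{i-1}$ moves. By the choice of $i$, she also holds $j_{i-2}$. She is then rich, a contradiction. This proves \eqref{eq:claim}.

The right-hand sides in \eqref{eq:inv} never decrease, so we need only check agents who move. If a broker $b_i$ moves and $\phi'_i>\phi'_0$, she holds $j_{i-1}$. As she is not rich, $b_{i+1}$ holds $j_i$, and thus $\phi'_i\le\phi'_{i+1}$. If a gate $w$ of rank $q$ moves and $y'_w>\omega'_w$, then $y_w'$ exceeds the offers of $q$ links. By \eqref{eq:claim} she holds both tokens on each of them, so she is rich, a contradiction. Hence \eqref{eq:inv} is preserved.

Finally, iterating \eqref{eq:inv} gives $\phi_i\le\max(\phi_0,\phi_{\nu+1})$. With (A1), this bounds the heights of the brokers as stated.
\end{proof}

We can now count the price rises.

\begin{lemma}\label{lem:count}
With admissible values and $\eps\le1/(120K)$, an $\eps$-ascending run that reaches an $\eps$-EF1 or $\eps$-EQ1 allocation begins at least $(2K)^L$ price rises in its early phase.
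\end{lemma}
\begin{proof}
We first show that the driver must rise. A gate of rank $q$ has at least $q$ incoming links of positive delay that start at $a$ or at earlier gates. By Lemma~\ref{lem:gate} and induction, every gate has height at most $y_a$. Brokers then have height at most $y_a+\theta$. So does the root, because the driver holds the anchor. By Lemma~\ref{lem:early}(iv), some height reaches $2\theta$. Thus $y_a$ increases continuously from $0$ to at least $\theta$ during the early phase.

Write $d_f=d(a\to f_0)$, $d_g=d(a\to g_0)$ and $d_s=-d(s\to g_0)$. Each link has two chains, so (A1) and (A4) give $d_f+d_s+c_0\le2(d_f+d_s)\le\theta$. We may therefore consider the period of the early phase in which $y_a$ goes from $d_f+d_s-c_0$ to $d_f+d_s+c_0$. In this period, the offers to $g_0$ are $d_s$ and $y_a-d_g\ge d_s$. Hence
\[ y_{g_0}=d_s\ge c_0,\qquad y_{f_0}=y_a-d_f\ge c_0. \]
By (A4), all offers in later layers are nonnegative, so $y_w=\omega_w$ for every gate.

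Put $\delta_\ell=y_{f_\ell}-y_{g_\ell}$. Then $\delta_0$ goes from $-c_0$ to $c_0$. The gates $F_\ell$ and $G_\ell$ receive the same $2K$ offers. Pair offer number $i$ from $f_{\ell-1}$ with offer number $K-1-i$ from $g_{\ell-1}$. By (A3), the two offers are
\[ M\pm\tfrac12(\delta_{\ell-1}-z_i),\qquad\text{where } z_i=(4i-2K+2)c_\ell, \]
and $M=\frac12(y_{f_{\ell-1}}+y_{g_{\ell-1}})-e_\ell-(K-1)c_\ell$ does not depend on $i$. The $K$-th and $(K+1)$-th smallest offers are thus those of the pair closest to $M$. It follows that
\begin{equation}\label{eq:fold}
\delta_\ell=\min_{0\le i<K}|\delta_{\ell-1}-z_i|-c_\ell .
\end{equation}

Say that $\delta_\ell$ \emph{swings $N$ times} if there are $N+1$ increasing times at which it equals $c_\ell$ and $-c_\ell$ alternately. At the $2K+1$ points $-2Kc_\ell,\,-2Kc_\ell+2c_\ell,\dots,2Kc_\ell$, the right side of \eqref{eq:fold} takes the values $c_\ell,-c_\ell,\dots,c_\ell$. All these points lie in $[-c_{\ell-1},c_{\ell-1}]$. By continuity, each swing of $\delta_{\ell-1}$ gives $2K$ swings of $\delta_\ell$, starting and ending at $c_\ell$. So $\delta_L$ swings $(2K)^L$ times. During one price rise $\delta_L$ is linear in time, and a function that swings $N$ times has at least $N$ linear pieces.
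\end{proof}

\paragraph{Standard values.} It remains to choose admissible values with few distinct values per agent. Let $\eta=\theta/20$ and $c_0=\eta/4$. Take a number $\alpha\in(1,1+\eta)$, numbers $\rho_1,\dots,\rho_L\ge1$, and a number $\beta_b>1$ for each broker $b$ in layers $1,\dots,L$, equal for corresponding brokers of the two chains of a link. On the links $a\to g_0$, $a\to f_0$ and $s\to g_0$, set $\beta_b$ to $1+\eta$, $1+2\eta$ and $1-\eta$, respectively. Define the values as follows.
\begin{itemize}
\item A broker $b$ values her private goods, and the good of which she is the downstream bidder, at $\beta_b$. The brokers on $s\to g_0$ value their other good at $(1+\eta)(t+1)$.
\item The driver values the anchor, and the gates $f_\ell,g_\ell$ ($\ell\ge0$) value their tokens, at $\alpha(t+1)$.
\item The gates $F_\ell,G_\ell$ value their tokens on link number $i$ from either input at $3\alpha\rho_\ell^{2i}$, for $0\le i<K$.
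\item In all other cases a bidder values a good at its size. Non-bidders value it at $1-\frac92\theta$.
\end{itemize}

\begin{lemma}\label{lem:std}
Standard values are $(K+2)$-ary. If the delays in layers $1,\dots,L$ sum to at most $c_0$, they satisfy (A1), (A2) and (A4).
\end{lemma}
\begin{proof}
The gates $F_\ell,G_\ell$ use $K+1$ values on the goods for which they are bidders, and all other agents use at most two. The non-bidder value adds one more.

Condition (A2) is immediate. The absolute logarithms of the multipliers sum to at most $17\eta$ over the anchor and layer $0$, and to at most $2c_0$ elsewhere. The total is below $18\eta<\theta$. Every bidder's value is within a factor $e^{2\eta}$ of the size, and $e^{-5\theta}<1-\frac92\theta<e^{-4\theta}$. This gives (A1). For (A4), we have $d_f-d_g=\ln\frac{1+2\eta}{1+\eta}\ge2c_0$ and $d_s\ge-\ln(1-\eta)\ge4c_0$.
\end{proof}

These lemmas give our main result.

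\begin{theorem}\label{thm:main}
Let $k\ge3$, $L\ge1$ and $\eps=\frac1{120(k-2)}$. There is a positive $k$-ary instance with $n=8L+11$ agents, $m\le12kn$ goods and integer values of $\mathsf{poly}(k,L)$ bits, on which every $\eps$-ascending run makes at least $(2k-4)^L$ price rises before reaching an $\eps$-EF1 or $\eps$-EQ1 allocation.
\end{theorem}
\begin{proof}
Take $K=k-2$, $h=1$ and standard values with
\[ \zeta=\frac{\eta}{200KL},\qquad \alpha=1+\zeta,\qquad \rho_\ell=1+\zeta(4K)^{-\ell}. \]
Put $\beta_b=\alpha\rho_\ell$ on $F_\ell\to f_\ell$ and $\beta_b=\alpha$ on $G_\ell\to g_\ell$. In each layer $\ell\ge1$, the $4K$ links without brokers have delay at most $2\zeta$ each, and the other two have total delay at most $5\zeta$. The sum over these layers is at most $13KL\zeta\le c_0/2$.

With $c_\ell=\ln\rho_\ell$ and $e_\ell=\ln\alpha$, the equalities in (A3) hold. Since $\frac34x\le\ln(1+x)\le x$ for $0\le x\le\zeta$, we also have $c_{\ell-1}\ge3Kc_\ell$ for all $\ell\ge1$. Lemmas~\ref{lem:count} and~\ref{lem:std} now apply.
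\end{proof}

For $k=3$, an agent can attain at most $U\le(m+1)^3$ utilities. So Algorithms~1 and~2 of \cite{GM} do not run in time $\mathsf{poly}(n,m,U)$, however they break ties. By Lemma~\ref{lem:early}(ii), the instance also refutes Lemma~4 of \cite{GM}, which bounds the number of iterations with a fixed set of least spenders by a polynomial. The proof of that lemma counts the agents that price rises add to the least spenders' component. Transfers can remove those agents again.

\begin{remark}
The EQ1 bound also holds for chores, to which \cite{GM} extends its method. There a run starts from a cost-minimizing allocation with $p_j=\min_ic_{ij}$ and keeps each agent on chores minimizing $c_{ij}/p_j$. Levels are costs, and a price step \emph{lowers} prices of chores not held by violators. For an item $j$ of size $\sigma_j$ in our instance, give each bidder $i$ the cost $\sigma_j^2/v_{ij}$, and all other agents the cost $2(t+1)$. The result is still $k$-ary. Define $y_i=\ln\min_j(c_{ij}/p_j)$, so that each chore goes to an agent maximizing $e^{y_i}/c_{ij}$. In the early phase this is a bidder, and two bidders compare exactly as before. Their costs are within a factor $e^\theta$ of the size, so the proofs for EQ1 apply unchanged.
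\end{remark}

\section{Lower bounds for algorithms that round the values}
For $k=3$, every equality that admissibility requires comes from two values being equal. Rounding preserves such equalities, which gives the following.

\begin{theorem}\label{thm:round}
The 3-ary instance of Theorem~\ref{thm:main} can be written with integer values and $\vm=\Theta(L^24^L)$. Let $0<\eps\le1/\vm$, and round each value up to a power of $1+\eps$. Every $\eps$-ascending run on the rounded instance makes at least $2^L=\vm^{1/2-o(1)}$ price rises before reaching an allocation that is EF1 or EQ1 for the original values. In particular, this holds for the algorithms of \cite{BKV} and \cite{FSVX}.
\end{theorem}
\begin{proof}
Multiplying by $Q=\zeta^{-2}4^L$ makes all values integers, with $Q\le\vm\le14Q$. Round these and divide by $Q$ again. The logarithm of each value and of each multiplier changes by at most $1/Q$. There are $16L+13$ shared goods, so the changes over all multipliers total at most $29L\zeta^24^{-L}\le c_L/10$.

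Equal values remain equal. So the two chains of each link still agree, and the four links into $F_\ell$ and $G_\ell$ still share one delay. For $\ell\ge1$, let $c'_\ell$ be the new value of $d(F_\ell\to f_\ell)-d(G_\ell\to g_\ell)$, and let $c'_0=c_0$. From $c_{\ell-1}\ge3c_\ell$ and $|c'_\ell-c_\ell|\le c_L/10$, we get $c'_{\ell-1}\ge2c'_\ell>0$. This is (A3).

By the estimates in Lemma~\ref{lem:std} and Theorem~\ref{thm:main}, each inequality in (A1), (A2) and (A4), written in logarithms, held with slack at least $\zeta/2>c_L$. So the rounded values are admissible. An allocation that is EF1 or EQ1 for the original values is $\eps$-EF1 or $\eps$-EQ1 for the rounded ones, and $\eps\le1/120$. Lemma~\ref{lem:count} completes the proof.
\end{proof}

\section{Lower bounds for polynomially bounded values}
The numbers $c_\ell$ decrease exponentially, and so far we have written them directly into the values. We now obtain each of them as the difference between the delays of two long chains with small values.

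\begin{lemma}\label{lem:scales}
A finite set of at least $2^L$ real numbers contains $L$ pairs whose differences $c_1,\dots,c_L$ are positive and satisfy $c_{\ell+1}\le c_\ell/2$.
\end{lemma}
\begin{proof}
Take the largest and smallest elements as the first pair, and bisect the interval between them. One closed half contains at least $2^{L-1}$ elements. Repeat within that half.
\end{proof}

\begin{theorem}\label{thm:small}
Let $\eps=1/120$. For infinitely many $n$, there is a positive 3-ary instance with $n$ agents, $m\le16n$ goods and integer values $O(n^2)$, on which every $\eps$-ascending run makes $2^{\Omega(\sqrt{n\log n})}$ price rises before reaching an $\eps$-EF1 or $\eps$-EQ1 allocation.
\end{theorem}
\begin{proof}
Take $K=1$, so that $1/\eta=24000$. For a large integer $h$, put
\[ L=\lfloor h\log_2h\rfloor,\qquad T=4(2h+6)L/\eta. \]
By the prime number theorem, $(T^2,2T^2]$ contains $(1+o(1))T^2/(2\ln T)$ primes. Split it into $T$ intervals of length $T$. Since $T\ge10^5h^2\ln h$ and $\ln T=(2+o(1))\ln h$, one interval $(H,H+T]$ contains at least $h^2$ primes. Each such prime $\pi$ satisfies $1<\pi/H\le1+1/T$.

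For each set $S$ of $h$ of these primes, consider the number $\sum_{\pi\in S}\ln(\pi/H)$. These numbers are distinct by unique factorization, and there are at least $\binom{h^2}{h}\ge h^h\ge2^L$ of them. Lemma~\ref{lem:scales} gives sets $S_\ell,S'_\ell$ such that
\[ c_\ell=\sum_{\pi\in S_\ell}\ln(\pi/H)-\sum_{\pi\in S'_\ell}\ln(\pi/H)>0\qquad(1\le\ell\le L) \]
and $c_{\ell+1}\le c_\ell/2$. Also $c_1\le h/T\le c_0/2$.

Use standard values with $\alpha=1+1/H$. The numbers $\rho_\ell$ play no role when $K=1$. Give the $h$ brokers on each chain of $F_\ell\to f_\ell$ the numbers $\beta_b=\pi/H$ for $\pi\in S_\ell$. Use $S'_\ell$ in the same way on $G_\ell\to g_\ell$. Then (A3) holds. The delays in layers $1,\dots,L$ sum to at most $(2h+6)L/T=c_0$. By Lemmas~\ref{lem:count} and~\ref{lem:std}, at least $2^L$ price rises are needed.

Multiplying by $H/\eta$ turns all values into integers of magnitude $O(T^2)$. Finally, $n=11+4(h+1)L=\Theta(T)=\Theta(h^2\log h)$, so $L=\Theta(\sqrt{n\log n})$.
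\end{proof}

Thus no algorithm that follows an ascending run on the given values finds an EF1 or EQ1 allocation in time $\mathsf{poly}(n,m,\vm)$. This includes Algorithms~1 and~2 of \cite{GM}.

\section{Finding ascending runs of matching length}
We now show that the exponent in Theorem~\ref{thm:main} has the right order. Call an instance \emph{generic} if the products $\prod_i\prod_{j\in\x_i}v_{ij}$ of distinct allocations are distinct. An allocation on MBB maximizes the product of the winning bids. It therefore maximizes the product of values among allocations with the same bundle cardinalities. So in a generic instance, at most $C=\binom{m+n-1}{n-1}$ allocations are on MBB for some prices.

Draw an arc $i\to i'$ when $i'$ holds an MBB good of $i$. Let $A$ be the set of agents at level $\mu$, and let $R\supseteq A$ be the set reachable from $A$. While a violator exists, take one of the following steps. The second adapts the transfer rule of Mahara \cite{Ma}.
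\begin{enumerate}
\item If $R$ contains no violator, multiply the prices of all goods held in $R$ by a common factor. Increase the factor until an arc leaves $R$ or an agent outside $R$ joins $A$. The factor exceeds $1$, and it is finite because values are positive.
\item Otherwise, take a shortest path $i_0,i_1,\dots$ from $A$ to a violator. Let $j_c\in\x_{i_c}$ be an MBB good of $i_{c-1}$. Let $e\ge1$ be least with $\lambda_{i_e}(\x_{i_e}\setminus j_e)>\mu$. Let $b$ be the largest index with $1\le b<e$ and $\lambda_{i_b}((\x_{i_b}\cup j_{b+1})\setminus j_b)\le\mu$, or $0$ if there is none. Move $j_c$ to $i_{c-1}$ for all $b<c\le e$.
\end{enumerate}

\begin{lemma}\label{lem:upper}
On a positive generic instance, this is an ascending run that ends after $O(n^3C)$ price rises.
\end{lemma}
\begin{proof}
Both steps stay on MBB. In a transfer, every agent who gives up a good stays above $\mu$, by the choice of $e$ and $b$. So the run is ascending, and an agent can join $A$ only when $\mu$ increases.

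No step creates a violator. In a price rise, the levels in $R$ are multiplied by the same factor as $\mu$, and other levels are unchanged. In a transfer, $i_e$ only loses a good. For $b<c<e$, deleting $j_{c+1}$ from the new bundle of $i_c$ leaves level at most $\mu$, by the choice of $e$. The same holds for $i_b$ on deleting $j_b$, or $j_1$ if $b=0$. Consequently, a current violator has always been one, and her height is $0$.

Each sequence of consecutive transfers is finite. A transfer with $b=0$ increases $(\mu,-|A|)$ lexicographically, which can happen only finitely often at fixed prices. Any other transfer keeps $A$. It decreases no distance from $A$, because an agent with $j_c$ as an MBB good was at distance at least $c-1$. While the distances stay the same, each transfer moves goods strictly closer to $A$.

Each price rise enlarges $R$, so a maximal block of consecutive price rises has at most $n$ steps. Every block, except possibly the last, ends with a path from some $u\in A$ to some violator $w$. Label the block $(\x,u,w)$. Suppose two blocks have the same label, and let $y$ and $y'$ be the heights at the end of the earlier and the later one.

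The MBB inequalities along the earlier path are tight for $y$, and they hold for $y'$ since the allocation is the same. Hence $y'_u-y'_w\le y_u-y_w$. As $y_w=y'_w=0$ and heights never fall, $y'_u=y_u$. So the level of $u$, which is $\mu$, is the same at both times. No agent joined $A$ in between, and therefore $u\in A$ throughout. But then the later block strictly increased her height, a contradiction. Thus there are at most $n^2C+1$ blocks.
\end{proof}

\begin{theorem}\label{thm:upper}
For either meaning of level, every positive instance has an ascending run that ends with no violator after $O\big(n^3\binom{m+n-1}{n-1}\big)$ price rises. For $k\ge3$ and $m\le12kn$, this is $k^{O(n)}$.
\end{theorem}
\begin{proof}
Take generic instances converging to the given one. Apply Lemma~\ref{lem:upper} to each, and merge consecutive reallocations so that the runs have bounded length. After each price rise, some agent of height $0$ holds a good, so all heights and prices are uniformly bounded. Pass to a subsequence along which the step types and allocations are fixed and the prices converge.

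The starting condition, the MBB conditions and the monotonicity of $\mu$ and $\p$ hold in the limit. Being a violator is defined by strict inequalities, so a violator in the limit is a violator in all but finitely many of the runs. Hence the limit run never raises a violator's prices, and it ends with no violator. Finally, $m\le12kn$ gives $\binom{m+n-1}{n-1}\le(e(12k+1))^n$.
\end{proof}

\section{Discussion}
We have shown that ascending runs need $k^{\Theta(n)}$ price rises in the worst case on positive $k$-ary instances with $k\ge3$ and $m\le12kn$. On exact values, they remain super-polynomial when the values are also polynomially bounded. For $k=3$, both lower bounds survive a small constant relaxation of fairness. A polynomial-time market algorithm for such instances must therefore depart from the definition. For example, it can start elsewhere, leave equilibrium, let the least level fall, or raise the prices of a violator.

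Two questions remain. Our construction uses three values per agent, and we do not know whether every 2-ary instance admits a short ascending run. For polynomially bounded values and $m=O(n)$, the worst-case length of the best run lies between $2^{\Omega(\sqrt{n\log n})}$ and $2^{O(n)}$, and it would be interesting to close this gap.

\end{document}
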